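# How Much Overlap Does the Wild Bootstrap for Matching Estimators Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsu and Rai (2015) proved that a wild bootstrap consistently estimates the distribution of the bias corrected matching estimator with a fixed number of matches, provided the propensity score is bounded away from zero and one. This article determines how far that overlap condition can be weakened for the average treatment effect. We keep their other assumptions on the data, which include a covariate density bounded above and below on a compact convex set, and we require a consistent regression fit with negligible bias correction error. We give a condition on the law of the treatment and covariates under which the wild bootstrap is consistent. When the condition fails, no procedure consistently estimates the distribution of the estimator for all admissible outcome distributions. A given law of the propensity score guarantees the condition if and only if it puts mass $O(t)$ within distance $t$ of zero and one. Beyond this threshold, geometry decides. On a $k$-dimensional cube the score may vanish to any polynomial order along a face of positive dimension, but only to order $k$ if its sole zero is a vertex.

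## 1. Introduction

Matching is often applied to samples in which some units have few comparable units in the other treatment arm. The large sample theory of Abadie and Imbens (2006, 2011) for the average treatment effect excludes this situation by bounding the propensity score away from zero and one. Even then the naive bootstrap fails when the number of matches is fixed (Abadie and Imbens, 2008). Otsu and Rai (2015, 2017) obtained a valid bootstrap by holding the matches fixed and perturbing the residuals. Later work computes the limiting variance (Chen and Han, 2024) and gives error bounds for Gaussian and bootstrap approximations (Shi, Bhattacharjee, Balasubramanian and Polonik, 2024). These papers also assume a uniform bound on the propensity score, although the last one tracks its size.

Without such a bound the efficiency bound can be infinite (Khan and Tamer, 2010), conventional intervals can be unreliable (Rothe, 2017), and weighting estimators can have non-normal limits (Ma and Wang, 2020). For matching, Viel (2026) derives convergence rates under transferability conditions. The closest work to ours is Armstrong and Kolesár (2021). They use negligibility of the largest normalized weight as a sufficient condition for asymptotic normality, and verify it for matching under bounds on the probabilities of small balls that tolerate some loss of overlap. These results do not say where bootstrap validity ends, or whether another method could go further.

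In this paper, we answer both questions in the setting of Otsu and Rai, with strict overlap replaced by positivity and with a negligible bias correction error. There are three results. First, every design falls into one of two cases: either the wild bootstrap is consistent for all admissible outcome distributions, or no procedure is. The impossibility holds even if the design and the conditional means and variances are known. Second, we find the weakest condition on the law of the propensity score that guarantees the first case. It is strictly weaker than finiteness of the efficiency bound. Third, for designs with a doubling property, we reduce the question to a ratio of two explicit quantities. The bootstrap then turns out to survive many severe failures of overlap, at rates slower than $N^{-1/2}$.

For linear statistics of independent observations, Mammen (1992) related validity of the wild bootstrap to asymptotic normality, and our positive result follows that principle. The lower bound needs more, because the failure of one resampling method does not in general rule out others. The key step shows that, with high probability, a unit can dominate the matching estimator only if it lies in a nonrandom set of probability $O(1/N)$. The outcome distribution on such a set cannot be learned.

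Section 2 fixes the notation and assumptions. Section 3 states the results, Section 4 works out examples, and Section 5 offers closing remarks. The proofs are in Appendix A.

## 2. Setup

We observe an i.i.d. sample $\mathbf Z=\{Y_i,W_i,X_i\}_{i=1}^N$, where $W_i\in\{0,1\}$, $X_i\in\mathbb R^k$ and $Y_i=Y_i(W_i)$. The parameter is $\tau=E[Y(1)-Y(0)]$. Let $p(x)=\Pr\{W=1|X=x\}$ and $\pi(x)=\min\{p(x),1-p(x)\}$. Let $\mu(w,x)$ and $\sigma^2(w,x)$ be the mean and variance of $Y$ given $W=w$ and $X=x$. We call the law of $(W,X)$ the *design*.

**Assumption D.** (Design)

(i) $X$ has a density that is bounded and bounded away from zero on its compact and convex support $\mathbb X\subset\mathbb R^k$.

(ii) $0<p(X)<1$ almost surely.

**Assumption Y.** (Outcomes)

(i) $W$ and $(Y(0),Y(1))$ are independent given $X$.

(ii) For $w=0,1$, the functions $\mu(w,\cdot)$ and $\sigma^2(w,\cdot)$ are Lipschitz, $\sigma^2(w,\cdot)$ is bounded away from zero, and $E[Y^4|W=w,X=\cdot]$ is bounded.

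Together these are Assumption M of Otsu and Rai (2015), except that D (ii) replaces $c<p(X)<1-c$.

Fix the number of matches $M$. Let $\mathcal J_M(i)$ index the $M$ units of the opposite arm that are nearest to unit $i$ in Euclidean distance. If that arm has fewer than $M$ units, all of them are used; this event has vanishing probability. Define

$$K_M(i)=\#\{l:i\in\mathcal J_M(l)\},\qquad a_i=1+\frac{K_M(i)}M,\qquad \Lambda_N=\frac{\max_ia_i}{\|a\|_2},$$

where $\|\cdot\|_q$ is the $\ell^q$ norm on $\mathbb R^N$. The matching estimator and its bias term are

$$\hat\tau=\frac1N\sum_{i=1}^N(2W_i-1)a_iY_i,\qquad B_N=\frac1{NM}\sum_{i=1}^N(2W_i-1)\sum_{j\in\mathcal J_M(i)}\{\mu(1-W_i,X_i)-\mu(1-W_i,X_j)\}.$$

Replacing $\mu$ by an estimator $\hat\mu$ gives $\hat B_N$ and the bias corrected estimator $\tilde\tau=\hat\tau-\hat B_N$. Put $e_i=Y_i-\mu(W_i,X_i)$ and $\xi_i=\mu(1,X_i)-\mu(0,X_i)-\tau$. When both arms have at least $M$ units,

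$$\tilde\tau-\tau=\frac{T_N}N-(\hat B_N-B_N),\qquad T_N=\sum_{i=1}^N\eta_i,\qquad \eta_i=(2W_i-1)a_ie_i+\xi_i.\tag{1}$$

Let $\hat\eta_i$ be $\eta_i$ with $(\mu,\tau)$ replaced by $(\hat\mu,\tilde\tau)$. The wild bootstrap, in the form used in Otsu and Rai (2015, Appendix A.1), is

$$\tilde\tau^*=\tilde\tau+\frac1N\sum_{i=1}^N\hat\eta_i\epsilon_i^*.$$

The $\epsilon_i^*$ are i.i.d. and independent of $\mathbf Z$, with mean zero, variance one and finite fourth moment.

**Assumption R.** (Regression fit) $\sup_{w,x}|\hat\mu(w,x)-\mu(w,x)|\overset p\to0$ and $\hat B_N-B_N=o_p(\|a\|_2/N)$.

Proposition 1 below gives primitive conditions for Assumption R. We write $\asymp$ when the ratio of two quantities is bounded above and away from zero, and $\asymp_p$ when the ratio and its inverse are both $O_p(1)$.

## 3. Limits of the Wild Bootstrap

We first define a population version of the weight $a_i$. Let $P_X$ be the law of $X$, let $\nu_w(E)=\Pr\{W=w,X\in E\}$, and let $B(x,r)$ be the open ball. Set

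$$\mathcal C_t(w,x)=\{y\in\mathbb X:\nu_w(B(y,|y-x|))\le t\},\qquad \omega_N(w,x)=1+NP_X(\mathcal C_{1/N}(w,x)).$$

Thus $y\in\mathcal C_{1/N}(w,x)$ when at most one unit of arm $w$ is expected to be closer to $y$ than $x$ is. The function $\omega_N$ is nonrandom and does not involve $M$.

**Condition O.** (Overlap) There is a sequence $d_N>0$ such that

$$N\Pr\{\omega_N(W,X)>d_N\}\to0\quad\text{and}\quad NE\big[\min\{\omega_N(W,X)^2/d_N^2,\,1\}\big]\to\infty.$$

Our main theorem shows that this condition is the exact boundary, both for the wild bootstrap and for every competitor.

**Theorem 1.** *Suppose Assumption D holds.*

*(i) Condition O holds if and only if $\Lambda_N\overset p\to0$.*

*(ii) Suppose Condition O and Assumptions Y and R hold. Then $(\tilde\tau-\tau)/\varsigma_N\overset d\to N(0,1)$ for a nonrandom sequence $\varsigma_N\asymp_p\|a\|_2/N$, and*

$$\sup_t\big|\Pr\{\tilde\tau^*-\tilde\tau\le t\,|\,\mathbf Z\}-\Pr\{\tilde\tau-\tau\le t\}\big|\overset p\to0.\tag{2}$$

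*(iii) Suppose Condition O fails. Then there are $\gamma>0$ and a family of outcome distributions satisfying Assumption Y, all with $\mu\equiv0$ and $\sigma^2\equiv1$, with the following property. Let $\hat\mu$ satisfy Assumption R under each member, as $\hat\mu\equiv0$ does. For every sequence of possibly randomized statistics $\hat G_N$, there is a member, not depending on $N$, under which*

$$\limsup_{N\to\infty}\Pr\big\{|\hat G_N-\Pr\{\tilde\tau\le\tau\}|>\gamma\big\}\ge\frac14.$$

The Kolmogorov distance is scale invariant, so (2) is the conclusion of Otsu and Rai (2015, Theorem 1 (i)). Part (iii) says that outside Condition O even one value of the distribution function cannot be estimated. The statistics $\hat G_N$ may use knowledge of the design, so subsampling and all other bootstrap schemes are covered. The lower bound uses the fact that Assumption Y lets the shape of the error distribution vary freely with $x$. It does not exclude conservative intervals, or exact inference under a known error distribution.

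Overlap is usually described through the law of $p(X)$. The next theorem gives the best possible result in those terms.

**Theorem 2.** *Let $k\ge1$ and let $Q$ be a probability distribution on $(0,1)$.*

*(i) If*

$$\sup_{t>0}\frac{Q\{u:\min(u,1-u)\le t\}}t<\infty,\tag{3}$$

*then every design with $p(X)\sim Q$ that satisfies Assumption D also satisfies Condition O.*

*(ii) If (3) fails, there is a design with $X$ uniform on $[0,1]^k$ and $p(X)\sim Q$ that violates Condition O.*

Under Assumption Y, the efficiency bound of Hahn (1998) is finite exactly when $E[1/\pi(X)]<\infty$. Condition (3) is strictly weaker. For example, it allows a uniformly distributed propensity score.

When (3) fails, the answer depends on where the extreme scores are located. For large $N$, let $r_N(w,x)$ be the radius at which $\nu_w(B(x,r))=1/N$, and put

$$r_N(x)=\max_{w}r_N(w,x),\qquad I_N=\int_{\mathbb X}r_N(x)^k\,dx.$$

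We call the design *doubling* if there is a constant $C_0$ such that $\nu_w(B(x,2r))\le C_0\nu_w(B(x,r))$ for all $x\in\mathbb X$, $r>0$ and $w=0,1$.

**Theorem 3.** *For a doubling design satisfying Assumption D, Condition O holds if and only if*

$$\frac{\sup_{x\in\mathbb X}r_N(x)^{2k}}{I_N}\to0.\tag{4}$$

*In that case $\|a\|_2/N\asymp_pI_N^{1/2}$.*

Finally, we turn to the bias correction. Let $\delta_N$ be the maximum over $w$ of the supremum norm plus the Lipschitz constant of $\hat\mu(w,\cdot)-\mu(w,\cdot)$. Let $k'=\max\{k,2\}$.

**Proposition 1.** *Under Assumptions D and Y, each of the following implies Assumption R.*

*(i) $\delta_N=O_p(N^{-1/2})$.*

*(ii) $\delta_N=o_p(N^{-1/2+1/k'})$, and either the law of $p(X)$ satisfies (3), or the design is doubling and satisfies (4).*

Part (i) covers correctly specified linear regression in every design. For $k\ge2$, the rate in part (ii) follows from the requirement on $\hat\mu$ in Otsu and Rai (2015, Theorem 1). So in the positive cases of Theorems 2 and 3, their requirement need not be strengthened.

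## 4. Examples

The first example has a propensity score that vanishes on a face of dimension $k-m$ of the unit cube.

**Corollary 1.** *Suppose Assumption D holds with $\mathbb X=[0,1]^k$ and $p$ is bounded away from one. Suppose $p(x)\asymp(x_1+\dots+x_m)^\beta$ for some $1\le m\le k$ and $\beta>0$. Then Condition O fails if and only if $m=k$ and $\beta>k$. In all other cases,*

$$\frac{\|a\|_2}N\asymp_p\begin{cases}N^{-1/2}&\text{if }\beta<m,\\ (\log N/N)^{1/2}&\text{if }\beta=m,\\ N^{-(k+m)/\{2(k+\beta)\}}&\text{if }\beta>m.\end{cases}$$

The table applies this corollary and Theorem 1 to uniform covariates on the unit square, under Assumptions Y and R.

| $2p(x)$ | Conclusion |
|---|---|
| $\max(x_1,x_2)^2$ | wild bootstrap consistent, $\varsigma_N\asymp(\log N/N)^{1/2}$ |
| $\max(x_1,x_2)^4$ | no procedure consistent for all outcome distributions |
| $x_1^2$ | wild bootstrap consistent, $\varsigma_N\asymp N^{-3/8}$ |
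| $x_1^4$ | wild bootstrap consistent, $\varsigma_N\asymp N^{-1/4}$ |

The second and third scores have the same distribution, so no diagnostic based on that distribution can separate them. The fourth score is nowhere larger than the second, so reducing overlap can restore validity. The reason is that an isolated zero leaves a few treated units to serve all nearby controls, whereas a zero along an edge divides this load among a growing number of treated units.

The same effect can be produced deliberately.

**Corollary 2.** *Take any doubling design satisfying Assumption D, and append to $X$ a covariate that is uniform on $[0,1]$ and independent of all other variables. The resulting design is doubling and satisfies Assumption D and Condition O.*

This does not conflict with Theorem 1 (iii), because matching on the added covariate changes the estimator. The price is that Assumption R must hold for matching in dimension $k+1$.

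## 5. Conclusion

For the average treatment effect, strict overlap in the theorem of Otsu and Rai can be replaced by Condition O, as long as the bias correction is accurate in the sense of Assumption R. Under their remaining assumptions no further weakening is possible, for their bootstrap or for any other estimator of the sampling distribution. We have not treated the effect on the treated under unbalanced sampling. Unbounded covariates also remain open, since Lemma 2 below uses the bounds on the covariate density.

## Appendix A. Mathematical Appendix

Write $U=(W,X)$ and $U_i=(W_i,X_i)$, and take $N\ge3$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $N$ or on the parameters $s$ and $\lambda$ below. Distance ties have probability zero and are ignored. For $s\ge1$, define

$$\omega_i^s=s+NP_X(\mathcal C_{s/N}(U_i)),\qquad a_i^s=1+\frac1M\#\{l:i\in\mathcal J_M(l),\ X_l\in\mathcal C_{s/N}(U_i)\}.$$

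If $N/s$ is an integer $n$, then $\omega_i^s=s\,\omega_n(U_i)$.

We use several elementary facts. By convexity, $P_X(B(x,r))\ge cr^k$ for $x\in\mathbb X$ and $r\le\operatorname{diam}\mathbb X$. The radius $r_N(w,x)$ is 1-Lipschitz in $x$ and tends to zero uniformly. A binomial variable with mean $b$ is less than $M$ with probability at most $e^{M-b/2}$. Finally, the probability integral transform and the triangle inequality give, respectively,

$$\Pr\{W=w,\ y\in\mathcal C_t(w,X)\}\le t\quad\text{for every }y,\tag{5}$$

$$B(x,r_N(w,x)/2)\cap\mathbb X\subset\mathcal C_{1/N}(w,x).\tag{6}$$

### A.1. Proof of Theorem 1 (i)

Lemma 4 below implies that for each $\varepsilon>0$ there are an integer $s_0$ and a constant $C_\varepsilon$ such that, for all $N$ and all $s\in[s_0,2s_0]$,

$$\Pr\big\{C_\varepsilon^{-1}\|a\|_q\le\|\omega^s\|_q\le C_\varepsilon\|a\|_q\ \text{ for }q=2,4\big\}\ge1-\varepsilon.\tag{7}$$

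The upper bound is part (i) of that lemma. The lower bound combines part (iii) with part (ii) for $S=\emptyset$.

Suppose Condition O holds. Fix $\varepsilon$, and for large $N$ take $n=\lfloor N/s_0\rfloor$ and $s=N/n$. Since $n\le N\le2s_0n$, we have $\max_{i\le N}\omega_n(U_i)\le d_n$ with probability tending to one. The sum $\sum_{i\le N}\min\{\omega_n(U_i)^2/d_n^2,1\}$ diverges in probability, because its mean diverges and its variance is at most its mean. Hence $\|\omega^s\|_4/\|\omega^s\|_2\overset p\to0$. Since $\Lambda_N\le\|a\|_4/\|a\|_2$ and $\varepsilon$ is arbitrary, (7) gives $\Lambda_N\overset p\to0$.

Conversely, suppose $\Lambda_N\overset p\to0$. By Lemma 1 below, $\|a\|_2^2/v_N\overset p\to1$ for a nonrandom $v_N$. Therefore $\|a\|_4\le\Lambda_N^{1/2}\|a\|_2=o_p(v_N^{1/2})$. Let $s=s_0$ correspond to $\varepsilon=1/2$, and let $N=sn$. Lemma 4 (i) gives $\max_{i\le N}\omega_n(U_i)=o_p(v_N^{1/2})$. So there is $d_n=o(v_N^{1/2})$ with $\Pr\{\max_{i\le N}\omega_n(U_i)>d_n\}\to0$, and by independence $n\Pr\{\omega_n(U)>d_n\}\to0$. By (7), $\sum_{i\le N}\min\{\omega_n(U_i)^2,d_n^2\}\ge cv_N$ with probability at least $1/3$ for large $n$. Taking expectations,

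$$nE[\min\{\omega_n(U)^2/d_n^2,1\}]\ge cv_N/d_n^2\to\infty.\qquad\blacksquare$$

**Lemma 1.** *Let $V=\sum_ia_i^2h(U_i)$, where $h$ is positive, bounded and bounded away from zero. Let $v_N$ be a median of $V$. If $\Lambda_N\overset p\to0$, then $V/v_N\overset p\to1$.*

**Proof:** Let a superscript $(j)$ denote recomputation without unit $j$. Deleting $j$ removes its own matches, and each of the $K_M(j)$ units that used it acquires at most one new match. Hence $\sum_{i\ne j}|a_i^{(j)}-a_i|\le a_j$, and so $|V-V^{(j)}|\le Ca_j\max_ia_i$. The function $g(z)=z/(z+v_N)$ satisfies $|g(V)-g(V^{(j)})|\le|V-V^{(j)}|/V$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives

$$\operatorname{Var}g(V)\le\sum_jE\big[\{g(V)-g(V^{(j)})\}^2\big]\le CE[\Lambda_N^2]\to0.$$

Since $1/2$ is a median of $g(V)$, we obtain $g(V)\overset p\to1/2$. $\blacksquare$

Sets such as $\mathcal C_t$ are familiar from the theory of nearest neighbor rules, where they are controlled by cone coverings (Stone, 1977; Devroye, Györfi and Lugosi, 1996). We use instead the classical device of an inscribed simplex of maximal volume.

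**Lemma 2.** *For each $u=(w,x)$ and $t>0$ there are a simplex $\Delta\subset\mathbb X$ and a set $\Omega$ such that*

$$P_X(\Delta)\ge cP_X(\mathcal C_t(u)),\qquad\nu_w(\Omega)\le(k+1)t,\qquad B(y,|y-x|)\subset\Omega\ \text{ for all }y\in\Delta,$$

*where $c$ does not depend on $u$ or $t$. In particular, $\Delta\subset\mathcal C_{(k+1)t}(u)$ and $\nu_w(\Delta)\le(k+1)t$.*

**Proof:** The set $\mathcal C_t(u)$ is compact and has positive volume. Let $\Delta$ have maximal volume among simplices with vertices $y_0,\dots,y_k\in\mathcal C_t(u)$. Since $u\mapsto\mathcal C_t(u)$ has closed graph, the vertices can be chosen measurably in $u$. By maximality, every point of $\mathcal C_t(u)$ has barycentric coordinates in $[-1,1]$. Thus $\operatorname{vol}\mathcal C_t(u)\le2^kk!\operatorname{vol}\Delta$. Convexity gives $\Delta\subset\mathbb X$, and the density bounds give the first claim.

Let $\Omega=\bigcup_jB(y_j,|y_j-x|)$, so that $\nu_w(\Omega)\le(k+1)t$. A point $z$ lies in $B(y,|y-x|)$ if and only if $|z|^2-|x|^2-2y'(z-x)<0$. The left side is affine in $y$. If it is negative somewhere on $\Delta$, it is negative at a vertex, which proves the inclusion. The last bound holds because each $y\ne x$ belongs to $B(y,|y-x|)$. $\blacksquare$

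**Lemma 3.** *Let $h\ge0$ and $\rho_i=h(U_i)/\sum_jh(U_j)$, with $0/0=0$. Let $A_i\ge0$ be arbitrarily dependent random variables with $E[A_i^2|U_i]\le b^2$. Then $E[\sum_i\rho_iA_i]\le2b$.*

**Proof:** Fix $i$. Let $H'$ and $H''$ be the sums of $h(U_j)$ over two disjoint groups of $n=\lfloor(N-1)/2\rfloor$ other units. Then

$$\rho_i^2\le\frac{h(U_i)}{h(U_i)+H'}\cdot\frac{h(U_i)}{h(U_i)+H''}.$$

The two factors are i.i.d. given $U_i$. By the conditional Cauchy–Schwarz inequality and exchangeability,

$$E[\rho_iA_i]\le bE\Big[\frac{h(U_i)}{h(U_i)+H'}\Big]\le\frac b{n+1}\le\frac{2b}N.\qquad\blacksquare$$

**Lemma 4.** *Let $q\in\{2,4\}$ and $s,\lambda\ge1$. Uniformly over measurable sets $S\subset\{0,1\}\times\mathbb X$,*

*(i) $\Pr\{\|\omega^s\|_q>C\lambda s\|a\|_q\}\le C\lambda^{-1/2}$;*

*(ii) $\Pr\{\sum_{i:U_i\notin S}(a_i^s)^q>\lambda\sum_{i:U_i\notin S}(\omega_i^s)^q\}\le C\lambda^{-1}$;*

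*(iii) $\Pr\{\|a-a^s\|_q>Cs^{-1}\|a\|_q\}\le Cs^{-1/2}$.*

**Proof:** (i) We may assume that $\lambda$ exceeds a large constant. Let $\Delta_i$ and $\Omega_i$ be given by Lemma 2 for $u=U_i$ and $t=s/N$. Define

$$n_i=1+\#\{j\ne i:W_j=W_i,\ X_j\in\Omega_i\},\qquad m_l=\#\{j:W_j\ne W_l,\ X_l\in\Delta_j\},$$

$$H_i=\{l:W_l\ne W_i,\ X_l\in\Delta_i,\ m_l\le\lambda s\}.$$

By Lemma 2 and (5), both $E[n_i|U_i]$ and $E[m_l|U_i,U_l]$ are at most $(k+2)s$.

Condition on $U_i$, and suppose $\omega_i^s>\lambda s$. Since $\lambda$ is large, Lemma 2 gives

$$N\nu_{1-W_i}(\Delta_i)\ge c(\omega_i^s-s)-(k+1)s\ge c\,\omega_i^s/2.$$

The number of opposite-arm units in $\Delta_i$ is therefore binomial with mean $b_i\ge c_1\omega_i^s\ge c_1\lambda$, for a constant $c_1>0$. By Chebyshev's inequality it is at least $b_i/2$, except with probability $C/\lambda$. The expected number of these units with $m_l>\lambda s$ is at most $(k+2)b_i/\lambda$. By Markov's inequality, except with conditional probability $C/\lambda$,

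$$\#H_i\ge c_1\omega_i^s/4\quad\text{and}\quad n_i\le\lambda s.\tag{8}$$

Call unit $i$ *good* if $\omega_i^s\le\lambda s$ or (8) holds. Apply Lemma 3 with $h(U_i)=(\omega_i^s)^q$ and with $A_i$ the indicator that $i$ is not good. It shows that, except with probability $C\lambda^{-1/2}$, the good units carry at least half of $\|\omega^s\|_q^q$.

It remains to bound their contribution. Those with $\omega_i^s\le\lambda s$ satisfy $\omega_i^s\le\lambda sa_i$. For the others, let $h_{ij}$ count the units in $H_i$ whose nearest match is $j$. The nearest match of $l\in H_i$ is either $i$ or a unit in $B(X_l,|X_l-X_i|)\subset\Omega_i$. So for each $i$, at most $n_i$ of the $h_{ij}$ are nonzero. Also $h_{ij}\le K_M(j)$, and $\sum_ih_{ij}\le\lambda sK_M(j)$ because each unit belongs to at most $\lambda s$ of the sets $H_i$. Hölder's inequality yields

$$\sum_{i:n_i\le\lambda s}(\#H_i)^q\le(\lambda s)^{q-1}\sum_{i,j}h_{ij}^q\le(\lambda s)^q\sum_jK_M(j)^q\le(M\lambda s)^q\|a\|_q^q.$$

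Together with (8), this proves (i).

(ii) Given $U_i$, the variable $a_i^s-1$ is bounded by a binomial variable with mean at most $\omega_i^s$. Since $\omega_i^s\ge1$, for each integer $j\ge1$,

$$E[(a_i^s/\omega_i^s)^j|U_i]\le C_j.\tag{9}$$

Apply Lemma 3 with $h(U_i)=(\omega_i^s)^q\,\mathbb I\{U_i\notin S\}$ and $A_i=(a_i^s/\omega_i^s)^q$, and then Markov's inequality.

(iii) Let $D_i=(a_i^{2s}-a_i^s)/\omega_i^{2s}$. If $X_l\notin\mathcal C_{s/N}(U_i)$, the ball $B(X_l,|X_l-X_i|)$ has $\nu_{W_i}$-measure above $s/N$. Unit $l$ can use $i$ only if fewer than $M$ other units of arm $W_i$ fall in this ball. Given $(U_i,U_l)$, this has probability at most $Ce^{-cs}$. Hence $E[D_i|U_i]\le Ce^{-cs}$, and by (9),

$$E[D_i^{2q}|U_i]\le E[D_i|U_i]^{1/2}E[D_i^{4q-1}|U_i]^{1/2}\le Ce^{-cs}.$$

Lemma 3 and Markov's inequality give

$$\Pr\{\|a^{2s}-a^s\|_q>s^{-3}\|\omega^{2s}\|_q\}\le Cs^{3q}e^{-cs}\le Cs^{-1/2}.$$

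Combining this with part (i) at level $2s$ and $\lambda=s$, we obtain $\|a^{2s}-a^s\|_q\le Cs^{-1}\|a\|_q$ except with probability $Cs^{-1/2}$. Sum over the levels $s,2s,4s,\dots$, and note that $a^s=a$ once $s\ge N$. $\blacksquare$

### A.2. Proof of Theorem 1 (ii)

By part (i), $\Lambda_N\overset p\to0$. Let $V=\sum_ia_i^2\sigma^2(W_i,X_i)$ and let $v_N$ be a median of $V$. Define $\varsigma_N$ by $N^2\varsigma_N^2=v_N+NE[\xi_1^2]$. Lemma 1 gives $V/v_N\overset p\to1$. Since $\|a\|_2^2\ge N$, it follows that $N\varsigma_N\asymp_p\|a\|_2$.

Condition on $\mathbf U=(U_1,\dots,U_N)$. By the Berry–Esseen theorem, the law of $\sum_i(2W_i-1)a_ie_i$ is within Kolmogorov distance $C\Lambda_N$ of $N(0,V)$. Hence, with $\Phi$ the standard normal distribution function,

$$\Pr\{T_N\le t\}=E\,\Phi\Big(\frac{t-\sum_i\xi_i}{\sqrt{v_N}}\Big)+o(1)=\Phi\Big(\frac t{N\varsigma_N}\Big)+o(1)$$

uniformly in $t$. The second equality uses the central limit theorem for the bounded i.i.d. variables $\xi_i$, and is trivial if they vanish. By (1) and Assumption R, $(\tilde\tau-\tau)/\varsigma_N\overset d\to N(0,1)$. Since $\sum_ia_i\le2N$, we have $\|a\|_2/N\le2\Lambda_N$, and so $\tilde\tau\overset p\to\tau$.

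For the bootstrap, note that

$$E\big[\|\eta\|_2^2\,\big|\,\mathbf U\big]=V+\sum_i\xi_i^2,\qquad\sum_iE[\eta_i^4|\mathbf U]\le C\Lambda_N^2\|a\|_2^4.$$

The $\eta_i$ are independent given $\mathbf U$. Therefore $\|\eta\|_2/(N\varsigma_N)\overset p\to1$ and $\max_i|\eta_i|=o_p(N\varsigma_N)$. Moreover,

$$|\hat\eta_i-\eta_i|\le a_i\big(3\sup|\hat\mu-\mu|+|\tilde\tau-\tau|\big),$$

so both statements also hold for $\hat\eta$. By the Berry–Esseen theorem given $\mathbf Z$, the conditional law of $(\tilde\tau^*-\tilde\tau)/\varsigma_N$ is within Kolmogorov distance $o_p(1)$ of $N(0,1)$. This proves (2). $\blacksquare$

### A.3. Proof of Theorem 1 (iii)

We make a two-point comparison in the manner of Le Cam at infinitely many sample sizes. We then pass to one fixed distribution by Fatou's lemma, as is usual for individual lower bounds (Györfi, Kohler, Krzyżak and Walk, 2002, Chapter 3).

*Outcome distributions.* For a measurable $D\subset\{0,1\}\times\mathbb X$, generate the potential outcomes given $X=x$, independently of $W$, by

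$$Y(w)=(2w-1)(\zeta+\zeta')/\sqrt2.$$

Here $\zeta'$ is standard normal and independent of $\zeta$. If $(w,x)\notin D$, then $\zeta$ is standard normal. If $(w,x)\in D$, then $\zeta$ equals $-1/2$ with probability $4/5$ and $2$ with probability $1/5$. Assumption Y holds with $\mu\equiv0$ and $\sigma^2\equiv1$. Writing $\alpha_i=a_i/\|a\|_2$, we have

$$G_N(D):=\Pr\nolimits_D\{T_N\le0\}=E\,\Phi\Big(-\sum_i\alpha_i\zeta_i\Big).\tag{10}$$

The normal component gives $T_N/\|a\|_2$ a uniformly bounded density. So under Assumption R, $\Pr_D\{\tilde\tau\le\tau\}-G_N(D)\to0$ for each fixed $D$.

Given $\mathbf U$, the expectation in (10) is $1/2$ if no unit lies in $D$. If exactly one unit $i$ does, it is $1/2+\psi\big(\alpha_i/\sqrt{2-\alpha_i^2}\big)$, where

$$\psi(z)=\tfrac45\Phi(z/2)+\tfrac15\Phi(-2z)-\tfrac12.$$

We have $\psi(0)=0$, $\psi\le1/2$, and $\psi'(z)=\tfrac25\{\Phi'(z/2)-\Phi'(2z)\}>0$ for $z>0$.

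*One sample size.* By part (i), there is $\varepsilon>0$ such that $\Pr\{\Lambda_N>\varepsilon\}\ge2\varepsilon$ for all $N$ in an infinite set $\mathcal N$. Take $L=L(\varepsilon)$ and $S_N(\varepsilon)$ from Lemma 5 below. For $N\in\mathcal N$ with $N\ge L$, with probability at least $\varepsilon$ some unit in $S_N(\varepsilon)$ has $\alpha_i>\varepsilon$. Split $S_N(\varepsilon)$ into $m$ parts of equal probability. One part, $D_N$, satisfies

$$\Pr\{U_i\in D_N\text{ and }\alpha_i>\varepsilon\text{ for some }i\}\ge\varepsilon/m.$$

Two or more units fall in $D_N$ with probability at most $(L/m)^2$. Consequently,

$$G_N(D_N)-\tfrac12\ge\psi(\varepsilon/2)\,\frac\varepsilon m-\Big(\frac Lm\Big)^2=:4\gamma.\tag{11}$$

Fix $m\ge2L$ so large that $\gamma>0$.

*Infinitely many sample sizes.* Set $N_0=1$, and choose $N_n\in\mathcal N$ with $N_n\ge2^n\{L+L(1/n)\}N_{n-1}$. For $\theta\in\{0,1\}^{\mathbb N}$, define

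$$S_n^+=D_{N_n}\cup S_{N_n}(1/n),\qquad E_n=D_{N_n}\setminus\bigcup_{j>n}S_j^+,\qquad D^\theta=\bigcup_{n:\theta_n=1}E_n.$$

The sets $E_n$ are disjoint. Our family consists of the outcome distributions indexed by the $D^\theta$.

Consider $N=N_n$. Except with probability $2^{-n}$, no unit lies in $\bigcup_{j>n}S_j^+$. In that case no unit lies in any $E_j$ with $j>n$, and $E_n$ and $D_{N_n}$ contain the same units. The sets $E_j$ with $j<n$ are disjoint from $S_n^+$. So except with probability $1/n$, all units in these sets have $\alpha_i\le1/n$. Replace their $\zeta_i$ one at a time by standard normal variables. The first two moments agree, so Taylor's theorem bounds the change in the conditional expectation in (10) by $C\sum\alpha_i^3\le C/n$, where the sum is over the replaced units. With (11), uniformly in $\theta$,

$$G_{N_n}(D^\theta)\le\tfrac12+\frac Cn\ \text{ if }\theta_n=0,\qquad G_{N_n}(D^\theta)\ge\tfrac12+4\gamma-\frac Cn\ \text{ if }\theta_n=1.$$

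Suppose $\theta$ and $\theta'$ differ only in coordinate $n$. Their samples of size $N_n$ can be coupled to agree unless some unit falls in $E_n$, which has probability at most $L/m\le1/2$. For large $n$, the two targets differ by more than $3\gamma$. Hence the error probabilities

$$q_n(\theta)=\Pr\nolimits_{D^\theta}\{|\hat G_{N_n}-G_{N_n}(D^\theta)|>3\gamma/2\}$$

satisfy $q_n(\theta)+q_n(\theta')\ge1/2$. If the coordinates of $\theta$ are independent fair coins, the average of $q_n(\theta)$ is thus at least $1/4$. By Fatou's lemma applied to $1-q_n$, some $\theta$ has $\limsup_nq_n(\theta)\ge1/4$. Since $\Pr_{D^\theta}\{\tilde\tau\le\tau\}-G_N(D^\theta)\to0$, this $\theta$ has the required property. $\blacksquare$

**Lemma 5.** *For each $\varepsilon>0$ there is an integer $L=L(\varepsilon)\ge3$ with the following property. For every $N\ge L$ there is a nonrandom set $S_N(\varepsilon)$ such that $\Pr\{U\in S_N(\varepsilon)\}=L/N$ and*

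$$\Pr\{a_i>\varepsilon\|a\|_2\text{ for some }i\text{ with }U_i\notin S_N(\varepsilon)\}\le\varepsilon.$$

**Proof:** By Lemma 4 (iii), fix $s$ so that $\|a-a^s\|_2\le\varepsilon\|a\|_2/2$ except with probability $\varepsilon/4$. The law of $U$ has no atoms. So there are a set $S$ of probability $L/N$ and a level $b$ such that $\omega_i^s\ge b$ when $U_i\in S$ and $\omega_i^s\le b$ otherwise. Except with probability $4/L$, at least $L/2$ units lie in $S$. In that case

$$\sum_{i:U_i\notin S}(\omega_i^s)^4\le b^2\|\omega^s\|_2^2\le\frac2L\|\omega^s\|_2^4.$$

By Lemma 4 (i) and (ii), outside a further event of probability $\varepsilon/2$,

$$\max_{i:U_i\notin S}a_i^s\le C_\varepsilon L^{-1/4}\|a\|_2,$$

where $C_\varepsilon$ does not depend on $L$ or $N$. Choose $L$ so that $4/L\le\varepsilon/4$ and $C_\varepsilon L^{-1/4}\le\varepsilon/2$. $\blacksquare$

### A.4. Proof of Theorem 2 (i)

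Take $d_N=\sup\omega_N$. It suffices to show that $NE[\omega_N(U)^2]/d_N^2\to\infty$. Let $\Delta$ be the simplex of Lemma 2 with $t=1/N$. For every $z>0$,

$$P_X(\Delta)\le\Pr\{\pi(X)\le z\}+\nu_w(\Delta)/z.$$

Taking $z=\lambda N^{-1/2}$ gives

$$d_N\le1+CN\Pr\{\pi(X)\le\lambda N^{-1/2}\}+CN^{1/2}/\lambda.$$

Thus (3) implies $d_N=O(N^{1/2})$.

If $E[1/\pi(X)]<\infty$, then $\Pr\{\pi(X)\le z\}=o(z)$. Since $\lambda$ is arbitrary, $d_N=o(N^{1/2})$, and the claim follows from $\omega_N\ge1$.

If $E[1/\pi(X)]=\infty$, put $r=r_N(w,x)$. By (6) and the Lebesgue differentiation theorem, for almost every $x$,

$$\omega_N(w,x)\ge\frac{P_X(B(x,r/2))}{\nu_w(B(x,r))}\to\frac{2^{-k}}{\Pr\{W=w|X=x\}}.$$

Fatou's lemma gives $\liminf E[\omega_N(U)^2]\ge4^{-k}E[1/\pi(X)]=\infty$, and the claim follows again. $\blacksquare$

### A.5. Proof of Theorem 2 (ii)

We gather some small scores into a sequence of cubes, and mix the remaining scores too finely for matching to detect them at the relevant sample sizes. Exchanging the arms if necessary, assume $\limsup_{t\downarrow0}Q((0,t])/t=\infty$.

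*Decomposition of $Q$.* Choose $\rho_n\downarrow0$ in $(0,1/2)$ with $Q\{u:\min(u,1-u)<\rho_n\}\le2^{-n-2}$. Start from $t_0'=1/2$ and $m_0=1$. At stage $n$, set $\varepsilon_n=\min\{\rho_n,t'_{n-1}\}$. Choose $t_n\in(0,t'_{n-1})$ and an integer $m_n>m_{n-1}$ such that $b_n=2^{-km_n}$ satisfies

$$t_n/\varepsilon_n^2\le b_n<Q((0,t_n]).$$

This is possible because $Q((0,t])\to0$ while $Q((0,t])/t$ is unbounded. Then choose $t_n'\in(0,t_n)$ with $Q((t_n',t_n])\ge b_n$.

Let $Q_n$ be $Q$ conditioned on $(t_n',t_n]$, and let $\bar p_n$ be its mean. These intervals are disjoint and $b=\sum_nb_n\le1/2$. So $Q=\sum_nb_nQ_n+(1-b)Q'$ for a probability distribution $Q'\le2Q$. Set $N_n=\lfloor1/(b_n\bar p_n)\rfloor$. Then

$$N_nb_n^2\ge\frac{b_n}{2t_n}\ge\frac1{2\varepsilon_n^2}.\tag{12}$$

*A mixed pattern.* There is a map $g:[0,1]\to(0,1)$ that sends the uniform law to $Q'$ and satisfies $\min(g,1-g)\ge\rho_n$ on $[2^{-n},1]$ for every $n$. To construct it, assign the layers $\{\rho_{n+1}\le\min(u,1-u)<\rho_n\}$ to consecutive intervals whose lengths are their $Q'$-masses, with deeper layers closer to zero. Place the remaining mass at the right end.

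Choose integers $\ell_1<\ell_2<\cdots$ with $h_n:=2^{1-\ell_n}\le\min\{N_n^{-1/k},2^{-m_n}\}$. On $[0,1]^k$ define

$$\chi(x)=g\Big(\sum_n2^{-n}\operatorname{dig}_{\ell_n}(x_1)\Big),$$

where $\operatorname{dig}_\ell$ is the $\ell$-th binary digit. Under the uniform law, $\chi$ has distribution $Q'$. On any dyadic cube of side at least $h_n$, digit $\ell_n$ equals one on half of the cube, and there $\min(\chi,1-\chi)\ge\rho_n$.

*The design.* For each $m\ge1$, split $[0,2^{1-m}]^k\setminus[0,2^{-m}]^k$ into $2^k-1$ dyadic cubes of side $2^{-m}$. Among these are the cubes $E_n=[2^{-m_n},2^{1-m_n}]^k$, of volume $b_n$. Let $E_n'$ be the concentric cube of half the side. Give $p$ the distribution $Q_n$ on each of $E_n'$ and $E_n\setminus E_n'$. On every other cube of the partition, let $p$ be a rescaled copy of $\chi$. Then $p(X)\sim Q$.

*Failure of Condition O.* Let $N=N_n$; the constants below do not depend on $n$. If $x\in E_n'$ and $|y-x|\le2^{-m_n-3}$, then $B(y,|y-x|)\subset E_n$. Since $\nu_1(E_n)=b_n\bar p_n\le1/N$, we get $\omega_N(1,x)\ge cNb_n$ on $E_n'$. Also $\nu_1(E_n')\ge2^{-k-1}/N$. The first requirement of Condition O therefore forces $d_N\ge cNb_n$ for large $n$.

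Let $F_n=[0,2^{1-m_n}]^k$. A dyadic cube of side $h_n$ outside $F_n$ lies either in a copy of the pattern or in some $E_j$ with $j<n$. In both cases its $\nu_w$-measure is at least $\varepsilon_nh_n^k/2$ for $w=0,1$. Every $y\in[0,1]^k\setminus F_n$ lies in a box $\{x\in[0,1]^k:x_j\ge2^{1-m_n}\}$, which is tiled by such cubes and has sides at least $1/2$. Hence

$$\nu_w(B(y,r))\ge c\varepsilon_nr^k\qquad\text{for }2\sqrt k\,h_n\le r\le\sqrt k.$$

It follows that $y\in\mathcal C_{1/N}(w,x)\setminus F_n$ implies $|y-x|^k\le C/(N\varepsilon_n)$. Therefore

$$\omega_N(u)\le C/\varepsilon_n+N\operatorname{vol}(\mathcal C_{1/N}(u)\cap F_n).$$

The last volume is at most $2^kb_n$, and by (5) its expectation at $u=U$ is at most $2^{k+1}b_n/N$. Using (12),

$$NE[\omega_N(U)^2]\le CN/\varepsilon_n^2+CN^2b_n^2\le CN^2b_n^2\le Cd_N^2.$$

So the second requirement of Condition O fails along $N_n$. $\blacksquare$

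### A.6. Proof of Theorem 3

We first recall the standard reverse doubling argument. If $4r\le\operatorname{diam}\mathbb X$, convexity provides $z\in\mathbb X$ with $|z-x|=2r$. The ball $B(z,r)$ lies in $B(x,3r)\setminus B(x,r)$, and $B(x,r)\subset B(z,4r)$. Hence $\nu_w(B(x,3r))\ge(1+C_0^{-2})\nu_w(B(x,r))$. Iterating, there is $\kappa>0$ such that

$$N\nu_w(B(x,\lambda r_N(w,x)))\ge c\lambda^\kappa\qquad\text{for }1\le\lambda\le\operatorname{diam}\mathbb X/r_N(w,x).\tag{13}$$

If $y\in\mathcal C_{s/N}(w,x)$, then $\nu_w(B(x,|y-x|))\le\nu_w(B(y,2|y-x|))\le C_0s/N$. By (13), $|y-x|\le C_sr_N(w,x)$. The upper bound on the density gives $Nr_N(w,x)^k\ge c$. With (6), we obtain for each fixed $s$, uniformly in $u$,

$$s+NP_X(\mathcal C_{s/N}(u))\asymp Nr_N(u)^k\asymp\omega_N(u).\tag{14}$$

Fix $w$ and abbreviate $r(x)=r_N(w,x)$. If $|x-y|<r(x)/2$, the Lipschitz property gives $r(y)\asymp r(x)$ and $|x-y|<r(y)$. The same holds with $x$ and $y$ exchanged. By Fubini's theorem, with all integrals over $\mathbb X$,

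$$\int r^{2k}d\nu_w\le C\iint_{|x-y|<r(x)/2}r(y)^k\,dy\,d\nu_w(x)\le\frac CN\int r(y)^kdy,$$

$$\frac1N\int r(y)^kdy\le C_0\iint_{|x-y|<r(y)/2}r(y)^k\,d\nu_w(x)\,dy\le C\int r^{2k}d\nu_w.$$

Thus $NE[\omega_N(U)^2]\asymp N^2I_N$. By (14), condition (4) is then equivalent to

$$NE[\omega_N(U)^2]/(\sup\omega_N)^2\to\infty.\tag{15}$$

If (15) holds, Condition O holds with $d_N=\sup\omega_N$. Conversely, let $r_N(w,x)$ attain its maximum $\bar r$ at $(w_0,x_0)$. On $B(x_0,\bar r/2)\cap\mathbb X$ we have $r_N(w_0,\cdot)\ge\bar r/2$, and this set has $\nu_{w_0}$-measure at least $1/(C_0N)$. The first requirement of Condition O therefore forces $d_N\ge c\sup\omega_N$ for large $N$. The second requirement then gives (15).

Under (15), Chebyshev's inequality gives $\|\omega^1\|_2^2/\{NE[\omega_N(U)^2]\}\overset p\to1$. By (7) and (14), $\|a\|_2\asymp_p\|\omega^1\|_2\asymp_pNI_N^{1/2}$. $\blacksquare$

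### A.7. Proof of Proposition 1

Both cases give $\delta_N\overset p\to0$. Let $R_i$ be the distance from unit $i$ to its $M$-th match, or $\operatorname{diam}\mathbb X$ if there is none. Then $|\hat B_N-B_N|\le\delta_NN^{-1}\sum_iR_i$, and

$$\Pr\{R_1\ge r|U_1\}\le C\exp\{-cN\nu_{1-W_1}(B(X_1,r))\}.\tag{16}$$

By (16) and bounded convergence, $E[R_1]\to0$. Since $\|a\|_2\ge N^{1/2}$, this proves (i).

Suppose (3) holds. For $r\le\operatorname{diam}\mathbb X$, partition $\mathbb X$ into the Voronoi cells $E$ of a maximal $r/3$-separated subset. Each cell has diameter less than $r$ and probability at least $cr^k$. By (16) and Jensen's inequality within each cell,

$$\Pr\{R_1\ge r\}\le C\sum_EP_X(E)\exp\Big\{-cN\int_E\pi\,dP_X\Big\}\le CE\big[e^{-cNr^{k'}\pi(X)}\big].$$

Integration gives $E[R_1]\le CN^{-1/k'}E[\pi(X)^{-1/k'}]$. The last expectation is finite by (3), so $\hat B_N-B_N=o_p(N^{-1/2})$.

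Suppose instead that the design is doubling and (4) holds. By (13), (16), Hölder's inequality and $c/N\le I_N\le C$,

$$E[R_1]\le C\int_{\mathbb X}r_N(x)\,dx\le CI_N^{1/k'}\le CN^{1/2-1/k'}I_N^{1/2}.$$

Hence $\hat B_N-B_N=o_p(I_N^{1/2})$, and Theorem 3 completes the proof. $\blacksquare$

### A.8. Proofs of the corollaries

For Corollary 1, put $z(x)=x_1+\dots+x_m$. For $r\le\sqrt k$,

$$\nu_0(B(x,r))\asymp r^k,\qquad\nu_1(B(x,r))\asymp r^k\{z(x)+r\}^\beta.$$

For the last lower bound, integrate over the subset $(1-\lambda)x+\lambda[1/2,1]^k$ of the ball, with $\lambda=r/(2\sqrt k)$. So the design is doubling. With $h=N^{-1/(k+\beta)}$, we get $r_N(x)^k\asymp N^{-1}\{z(x)+h\}^{-\beta}$. Thus $\sup_xr_N(x)^{2k}\asymp h^{2k}$ and

$$I_N\asymp\frac1N\int_0^1\frac{z^{m-1}}{(z+h)^\beta}\,dz.$$

For $\beta<m$, $\beta=m$ and $\beta>m$, this has order $N^{-1}$, $N^{-1}\log N$ and $h^{k+m}$, respectively. The ratio in (4) then has order $h^{k-\beta}$, $h^{k-m}/\log N$ and $h^{k-m}$. It tends to zero unless $m=k<\beta$, and Theorem 3 applies.

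For Corollary 2, Assumption D is immediate. In the new design, the arm-$w$ measure of $B((x,v),r)$ is of order $\min\{r,1\}\nu_w(B(x,r))$, uniformly in $(x,v)$ and $r$. So the new design is doubling. By (13), its radius function $r_N$ changes by at most a constant factor when only $v$ varies. Let this function attain its maximum $\bar r$ at $(x_0,v_0)$. By the Lipschitz property, it is at least $c\bar r$ on $(B(x_0,c\bar r)\cap\mathbb X)\times[0,1]$. Hence $I_N\ge c\bar r^{2k+1}$. The ratio in (4), computed in dimension $k+1$, is therefore at most $C\bar r\to0$. $\blacksquare$
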